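# A Short Proof of C- and M-Stationarity for Smoothed Nonsmooth Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Biegler proposed two smoothed NLP formulations for programs with max operators, viewed as mathematical programs with complementarity constraints (MPCCs). Their main theorem concerns a limit of KKT points as the smoothing parameter $\epsilon$ tends to zero. If MPCC-LICQ holds there, the limit is C-stationary, and it is M-stationary when the reduced Hessians are uniformly bounded below. This paper gives one short proof for both formulations and both of their smoothing functions. After multiplication by $\epsilon$, the Hessian of the Lagrangian converges along a subsequence to an explicit diagonal matrix, and M-stationarity says precisely that this matrix is positive semidefinite. Still under MPCC-LICQ, it follows that the limit is M-stationary if and only if the negative curvature of the reduced Hessians is $o(1/\epsilon)$.

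## 1 Introduction

Let $z=(x,y,q)$ with $x,y\in\mathbb R^{n_x}$ and $q\in\mathbb R^{n_q}$, and let $f$ and $c=(c_1,\dots,c_{n_c})$ be twice continuously differentiable. Our subject is the nonsmooth program

$$\min f(z)\quad\text{s.t.}\quad c(z)=0,\quad y_j=\max(0,x_j),\ \ j=1,\dots,n_x. \tag{1}$$

With $G(z)=y$ and $H(z)=y-x$, it becomes the MPCC

$$\min f(z)\quad\text{s.t.}\quad c(z)=0,\quad 0\le G(z)\perp H(z)\ge 0. \tag{2}$$

Wang and Biegler [9] approximate (1) by two families of smooth NLPs. They establish C- and M-stationarity of limits of KKT points, under the assumptions recalled in the abstract, in [9, Theorems 3.3–3.6 and Section 3.3].

The aim here is to derive all of these statements from a single passage to the limit. The observation behind it is that, for the smoothed max function, $\epsilon$ times the curvature is a continuous function of the slope, and the slope lies in the compact interval $[0,1]$. Once the slopes converge, so do the constraint gradients, the multipliers, and $\epsilon$ times the Hessian. Both stationarity properties can then be read from the limits.

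This section fixes definitions, reviews earlier work, and records three properties of the smoothing functions. Section 2 puts the two NLP formulations in a common form. Section 3 contains the proofs, which rely on no outside results. Section 4 gives two examples.

### 1.1 Preliminaries

Write $a_j=\nabla G_j$ and $b_j=\nabla H_j$. These vectors are constant, and $v_j=a_j-b_j$ is the coordinate vector of $x_j$. At a feasible point $z^*$ of (2), set

$$I_1=\{j\mid G_j(z^*)=0\}=\{j\mid x_j^*\le 0\},\qquad I_2=\{j\mid H_j(z^*)=0\}=\{j\mid x_j^*\ge 0\}.$$

Indices in $I_1\cap I_2$ are called *biactive*. The following notions are standard [7, 8].

**Definition 1.1.** *MPCC-LICQ* holds at $z^*$ if the vectors

$$\nabla c_i(z^*)\ \ (i=1,\dots,n_c),\qquad a_j\ \ (j\in I_1),\qquad b_j\ \ (j\in I_2) \tag{3}$$

are linearly independent.

**Definition 1.2.** Suppose that there are multipliers with

$$\nabla f(z^*)+\nabla c(z^*)\lambda-\sum_{j\in I_1}\sigma_{1j}a_j-\sum_{j\in I_2}\sigma_{2j}b_j=0. \tag{4}$$

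The point $z^*$ is

- *C-stationary* if they can be chosen with $\sigma_{1j}\sigma_{2j}\ge0$ for every biactive $j$;
- *M-stationary* if they can be chosen with $\sigma_{1j},\sigma_{2j}>0$ or $\sigma_{1j}\sigma_{2j}=0$ for every biactive $j$.

Under MPCC-LICQ the multipliers in (4) are unique.

### 1.2 Previous Work on Convergence of NLP-based Methods

Fukushima and Pang [4] treat Fischer–Burmeister smoothing. They obtain B-stationary limits from MPCC-LICQ, second-order necessary conditions, and an asymptotic nondegeneracy assumption. Yin and Zhang [11] prove a similar result for exponential smoothing, with upper level strict complementarity in place of the last assumption.

Scholtes [8] analyzes the relaxation $G_jH_j\le t$. Under MPCC-LICQ he obtains C-stationary limits, which are M-stationary if the iterates satisfy second-order necessary conditions. Lin and Fukushima [6] prove the corresponding results for a two-sided relaxation, and ask only for a uniform lower bound on the reduced Hessians.

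Wang and Biegler [9] adopt that lower bound and model their analysis on [4]. Their later paper [10] restates the theorem for general MPCCs and goes on to study piecewise M-stationarity. Those further results are not considered here.

Lämmel and Shikhman [5] relate the number of negative eigenvalues of the reduced Hessian to the C-index of the limit, for Scholtes' relaxation and for the smoothing $G_jH_j=t$. Their results assume nondegenerate stationary points. They are the closest precedent we know for the converse in Proposition 3.5.

The second-order proofs in [4, 6, 8, 9] share one plan. They suppose that a biactive multiplier has the wrong sign and construct a bounded sequence of tangent directions. They then expand the Hessian along these directions, show that one term diverges to $-\infty$, and control the remaining terms. Below, the one matrix limit (14) replaces the expansion, the divergence argument and the accompanying estimates. We have not found this step in earlier work.

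The other ingredients are borrowed. Convergence of multipliers by way of a limit matrix of full rank is standard in the papers above. The vector $d$ in the proof of Theorem 3.4 is the limiting form of their test directions. The substitution $u=u_U-u_L$ in Section 2 comes from [9, Section 2.1].

### 1.3 Slope and Curvature of the Smoothed Max Operator

Two members of the Chen–Mangasarian class [3] are used in [9]: the square root function [1] and the neural network function [2]. With their error constants $\kappa$, they are

$$m(\xi,\epsilon)=\tfrac12\left(\xi+\sqrt{\xi^2+\epsilon^2}\right),\qquad \kappa=1, \tag{5}$$

$$m(\xi,\epsilon)=\xi+\tfrac\epsilon2\log\left(1+e^{-2\xi/\epsilon}\right),\qquad \kappa=\log 2. \tag{6}$$

Primes denote derivatives with respect to $\xi$.

**Proposition 1.3.** *For $\epsilon>0$, both functions have the following properties.*

- **(P1)** $0\le m(\xi,\epsilon)-\max(0,\xi)\le\kappa\epsilon/2$.
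- **(P2)** $0<m'<1$, *with $m'\to0$ as $\xi/\epsilon\to-\infty$ and $m'\to1$ as $\xi/\epsilon\to+\infty$.*
- **(P3)** $\epsilon\,m''=\rho(m')$, *where $\rho$ is independent of $\epsilon$, continuous on $[0,1]$, positive on $(0,1)$, and zero at $0$ and $1$.*

*Proof.* For (5), put $r=\sqrt{\xi^2+\epsilon^2}$. The difference in (P1) is $(r-|\xi|)/2$, and $m'=(1+\xi/r)/2$. Since $m'(1-m')=\epsilon^2/(4r^2)$ and $\epsilon m''=\epsilon^3/(2r^3)$, we have $\rho(s)=4[s(1-s)]^{3/2}$.

For (6), the difference is $\frac\epsilon2\log(1+e^{-2|\xi|/\epsilon})$, and $m'=1/(1+e^{-2\xi/\epsilon})$. The classical formula for the derivative of the logistic function gives $\rho(s)=2s(1-s)$. □

Nothing else about $m$ is used in the proofs.

## 2 Smooth NLP Formulations

Let $\Phi_j^\epsilon(z)=y_j-m(x_j,\epsilon)$. The two formulations, numbered (27) and (28) in [9], are

$$\mathrm{BA}(\epsilon,p):\qquad \min f(z)\quad\text{s.t.}\quad c(z)=0,\quad \Phi_j^\epsilon(z)+p_j=0\ \ \text{for all } j, \tag{7}$$

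$$\mathrm{MLF}(\epsilon):\qquad \min f(z)\quad\text{s.t.}\quad c(z)=0,\quad -\kappa\epsilon/2\le\Phi_j^\epsilon(z)\le0\ \ \text{for all } j. \tag{8}$$

The Bounding Algorithm of [9] selects the parameters $p_j$ from $[0,\kappa\epsilon/2]$. We allow any selection from this interval.

In terms of the slopes $s_j=m'(x_j,\epsilon)$, we have $\nabla\Phi_j^\epsilon=(1-s_j)a_j+s_jb_j$. Collect the constraint gradients as the columns of

$$A(z,s)=\Big[\ \nabla c(z)\ \ \Big|\ \ (1-s_j)a_j+s_jb_j,\ \ j=1,\dots,n_x\ \Big].$$

Let $z$ be a KKT point of (7) or (8), with multiplier $\lambda$ for $c$. For (7), let $u$ be the multiplier of the smoothed equations. For (8), let $u=u_U-u_L$ be the difference of the multipliers of the upper and lower bounds. Let $W$ be the Hessian of the Lagrangian. In both cases, (P1), the KKT conditions and (P3) give, respectively,

$$c(z)=0,\qquad |y_j-\max(0,x_j)|\le\kappa\epsilon/2, \tag{9a}$$

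$$\nabla f(z)+A(z,s)\begin{bmatrix}\lambda\\ u\end{bmatrix}=0, \tag{9b}$$

$$\epsilon W=\epsilon\Big(\nabla^2f(z)+\sum_i\lambda_i\nabla^2c_i(z)\Big)-\sum_j u_j\,\rho(s_j)\,v_jv_j^T. \tag{9c}$$

Let $\mathcal D$ be the subspace orthogonal to the gradients of the constraints active at $z$. Up to sign these gradients are distinct columns of $A(z,s)$, so $\ker A(z,s)^T\subseteq\mathcal D$ for both formulations. The *negative curvature* at $z$ is the least $\alpha\ge0$ such that

$$d^TWd\ge-\alpha\|d\|^2\qquad\text{for all } d\in\mathcal D. \tag{10}$$

The second-order hypothesis of [9, Theorems 3.5 and 3.6] is that $\alpha$ stays bounded as $\epsilon\to0$.

## 3 Convergence Analysis

Throughout, $m$ is (5) or (6), and $\epsilon^k>0$ tends to zero. Quantities belonging to $(z^k,\epsilon^k)$ carry the index $k$. In particular, $s_j^k=m'(x_j^k,\epsilon^k)$ and $A_k=A(z^k,s^k)$. Since $s^k\in[0,1]^{n_x}$, every subsequence has a further subsequence along which the slopes converge.

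### 3.1 Constraint Qualification of the Smoothed Problems

**Lemma 3.1.** *Let $z^k\to z^*$ and $s^k\to s$, where $z^*$ is feasible for (2) and satisfies MPCC-LICQ. Then*

$$s_j=1\ \text{ for } j\notin I_1,\qquad s_j=0\ \text{ for } j\notin I_2, \tag{11}$$

*and $A_k$ converges to $A=A(z^*,s)$, which has full column rank.*

*Proof.* If $j\notin I_1$ then $x_j^k/\epsilon^k\to+\infty$, and if $j\notin I_2$ then $x_j^k/\epsilon^k\to-\infty$. Thus (P2) gives (11). Consequently the column $(1-s_j)a_j+s_jb_j$ is a nontrivial combination of those of $a_j,b_j$ that occur in (3). Different columns of $A$ use disjoint parts of the independent family (3), so they are independent. □

The lemma also yields [9, Theorems 3.1 and 3.2], although we will not need them.

**Corollary 3.2.** *Let MPCC-LICQ hold at a feasible point $z^*$ of (2). There is a neighborhood of $z^*$ in which, for all sufficiently small $\epsilon>0$, the active constraint gradients of (7) and of (8) are linearly independent at every feasible point.*

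*Proof.* Otherwise there are $z^k\to z^*$ and $\epsilon^k\to0$ such that every $A_k$ has dependent columns. A subsequence with convergent slopes contradicts Lemma 3.1. □

### 3.2 Stationarity of the Limit

#### 3.2.1 C-Stationarity

**Theorem 3.3.** *Let $z^k$ be a KKT point of $\mathrm{BA}(\epsilon^k,p^k)$ with $p^k\in[0,\kappa\epsilon^k/2]^{n_x}$, or of $\mathrm{MLF}(\epsilon^k)$, and let $z^k\to z^*$. Then $z^*$ is feasible for (2). If MPCC-LICQ holds at $z^*$, then $z^*$ is C-stationary.*

*Proof.* Feasibility follows from (9a). Pass to any subsequence along which $s^k$ converges, say to $s$. By Lemma 3.1, the left inverse $A_k^+=(A_k^TA_k)^{-1}A_k^T$ exists for large $k$ and converges to $A^+=(A^TA)^{-1}A^T$. By (9b), the multipliers $(\lambda^k,u^k)=-A_k^+\nabla f(z^k)$ converge to some $(\lambda,u)$. In view of (11), the limit of (9b) is (4) with

$$\sigma_{1j}=-u_j(1-s_j),\qquad \sigma_{2j}=-u_js_j. \tag{12}$$

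Hence $\sigma_{1j}\sigma_{2j}=u_j^2s_j(1-s_j)\ge0$. □

#### 3.2.2 M-Stationarity

**Theorem 3.4.** *In the setting of Theorem 3.3, let MPCC-LICQ hold at $z^*$. If $\epsilon^k\alpha^k\to0$, and in particular if $\{\alpha^k\}$ is bounded, then $z^*$ is M-stationary.*

*Proof.* Keep the subsequence and notation of the preceding proof. The multipliers (12) are unique, and a biactive pair violates the M-condition exactly when $u_j>0$ and $0<s_j<1$. By (P3),

$$z^*\text{ is M-stationary}\iff u_j\,\rho(s_j)\le0\ \text{ for all } j\in I_1\cap I_2. \tag{13}$$

For the other indices $\rho(s_j)=0$ by (11), so (9c) gives

$$\epsilon^kW_k\ \longrightarrow\ Q=-\sum_{j\in I_1\cap I_2}u_j\,\rho(s_j)\,v_jv_j^T. \tag{14}$$

Fix a biactive $j$. By MPCC-LICQ there is a vector $d$ with $a_j^Td=s_j$ and $b_j^Td=s_j-1$ that is orthogonal to all other vectors in (3). Then $v_j^Td=1$, $v_l^Td=0$ for biactive $l\ne j$, and $A^Td=0$ by (11). The projections $d^k=d-A_kA_k^+d$ lie in $\ker A_k^T\subseteq\mathcal D_k$ and tend to $d-AA^+d=d$. By (10) and (14),

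$$-u_j\,\rho(s_j)=d^TQd=\lim_k\,(d^k)^T(\epsilon^kW_k)\,d^k\ \ge\ -\lim_k\epsilon^k\alpha^k\|d^k\|^2=0.$$

The conclusion follows from (13). □

This completes the proof of [9, Theorems 3.3–3.6] and of their neural network versions. The limit (14) also shows that the curvature hypothesis of Theorem 3.4 is necessary.

**Proposition 3.5.** *In the setting of Theorem 3.3, let MPCC-LICQ hold at $z^*$. If $z^*$ is M-stationary, then $\epsilon^k\alpha^k\to0$.*

*Proof.* Statements (13) and (14) hold along any subsequence with convergent slopes, with no assumption on $\alpha^k$. By (13), $Q$ is positive semidefinite. Hence $\epsilon^k\alpha^k\le\|\epsilon^kW_k-Q\|_2\to0$ along that subsequence. Every subsequence contains one of this kind, so the whole sequence tends to zero. □

**Remark 3.6.** The projection in the proof of Theorem 3.4 cannot be omitted. For $l\in I_1\setminus I_2$, the condition $a_l^Td=0$ leaves $\nabla\Phi_l^{\epsilon^k}(z^k)^Td=s_l^k\,b_l^Td$, which need not vanish. For instance, with $c=x_2-x_1+1$, $x^*=(0,-1)$, $j=1$ and $l=2$, it equals $-s_2^k\neq0$. The same computation applies to the directions in [9, (61)], which are taken there to be tangent. The proof above therefore also repairs that step.

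### 3.3 Extension to General MPCCs

The results remain true for arbitrary twice continuously differentiable $G$ and $H$, and in the presence of twice continuously differentiable constraints $g(z)\le0$. This is the setting of [10, Section 4.1].

For general $G$ and $H$, read $y=G(z)$ and $x=G(z)-H(z)$ throughout. The vectors $a_j,b_j,v_j$ now depend continuously on $z$, and are evaluated at $z^*$ in all limiting formulas. The right side of (9c) gains the term

$$\epsilon\sum_ju_j\big[(1-s_j)\nabla^2G_j(z)+s_j\nabla^2H_j(z)\big].$$

It tends to zero, so (14) is unchanged.

With inequalities, (3) and (4) include the gradients of the $g_i$ active at $z^*$, with nonnegative multipliers in (4). The other $g_i$ are inactive at $z^k$ for large $k$ and can be discarded. Treat the remaining ones as components of $c$ in $A$, (9b) and (9c), with multiplier zero whenever they are inactive at $z^k$. The inclusion $\ker A_k^T\subseteq\mathcal D_k$ still holds, and both $g\le0$ and the signs of the multipliers pass to the limit. The proofs then apply as written.

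## 4 Examples

In both examples $n_x=1$, there is no constraint $c$, and $(x,y)=(0,\kappa\epsilon/2)$. For either smoothing function, $s=1/2$ and $\rho(s)=1/2$. The points given are KKT points of both $\mathrm{BA}(\epsilon,0)$ and $\mathrm{MLF}(\epsilon)$. They converge to the origin, where MPCC-LICQ holds.

**Example 4.1 (a limit that is not M-stationary).** Let $f=x-2y$. Then $u=2$, $\epsilon W=-v_1v_1^T$, and $\mathcal D$ is spanned by $(2,1)$. Thus $\epsilon\alpha=4/5$, while the multipliers at the origin are $\sigma_{11}=\sigma_{21}=-1$. So $\alpha=O(1/\epsilon)$ does not suffice in Theorem 3.4.

**Example 4.2 (an M-stationary limit with unbounded negative curvature).** Let $f=q(x-2y)+\frac23q^3$ and take $q=\sqrt{\kappa\epsilon/2}$. Then $u=2q$ and $W=\nabla^2f-(q/\epsilon)v_1v_1^T$. The tangent vector $(2,1,0)$ gives $\alpha\ge4q/(5\epsilon)\to\infty$, so the second-order hypothesis of [9] fails. However, $\epsilon W\to0$, and Theorem 3.4 applies.

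## 5 Conclusions

Written in terms of the slopes of the smoothing function, the KKT equation and the scaled Hessian $\epsilon W$ extend continuously to $\epsilon=0$. Under MPCC-LICQ, the limit of the first gives C-stationarity and the limit of the second decides M-stationarity. One argument covers both formulations and both smoothing functions of [9]. It also replaces the uniform curvature bound by the necessary and sufficient condition $\epsilon^k\alpha^k\to0$. Weaker constraint qualifications are not treated.

## References

1. Chen, B., Harker, P.T. A non-interior-point continuation method for linear complementarity problems. *SIAM J. Matrix Anal. Appl.*, 14(4): 1168–1190 (1993)

2. Chen, C., Mangasarian, O.L. Smoothing methods for convex inequalities and linear complementarity problems. *Math. Program.*, 71: 51–69 (1995)

3. Chen, C., Mangasarian, O.L. A class of smoothing functions for nonlinear and mixed complementarity problems. *Comput. Optim. Appl.*, 5: 97–138 (1996)

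4. Fukushima, M., Pang, J.-S. Convergence of a smoothing continuation method for mathematical programs with complementarity constraints. In: *Ill-posed Variational Problems and Regularization Techniques*, Lecture Notes in Economics and Mathematical Systems 477, Springer, 99–110 (1999)

5. Lämmel, S., Shikhman, V. On stability of the Scholtes regularization for mathematical programs with complementarity constraints. arXiv:2501.07383 (2025)

6. Lin, G.-H., Fukushima, M. A modified relaxation scheme for mathematical programs with complementarity constraints. *Ann. Oper. Res.*, 133: 63–84 (2005)

7. Scheel, H., Scholtes, S. Mathematical programs with complementarity constraints: Stationarity, optimality, and sensitivity. *Math. Oper. Res.*, 25(1): 1–22 (2000)

8. Scholtes, S. Convergence properties of a regularization scheme for mathematical programs with complementarity constraints. *SIAM J. Optim.*, 11(4): 918–936 (2001)

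9. Wang, K.X., Biegler, L.T. MPCC strategies for nonsmooth nonlinear programs. Manuscript dated March 25, 2022. All theorem and equation numbers refer to this version.

10. Wang, K.X., Biegler, L.T. Piecewise M-stationarity and convergence of a bounding algorithm for mathematical programs with complementarity constraints. arXiv:2603.23389 (2026)

11. Yin, H., Zhang, J. Global convergence of a smooth approximation method for mathematical programs with complementarity constraints. *Math. Methods Oper. Res.*, 64: 255–269 (2006)
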